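# Absolute Continuity and Total-Variation Distribution Theory for Elo Ratings and Finite-Data Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant learning rate and finitely many possible observations, stochastic gradient descent (SGD) composes finitely many deterministic maps in random order. The Elo rating system is a basic example. Its stationary distribution exists, but whether it has a density has, to our knowledge, been open even for two players. We prove that it does for every sufficiently small learning rate, on every connected comparison graph. The same holds for logistic regression on almost every non-separable data set with more than $2d$ points in dimension $d$. No exceptional learning rates are removed, no arithmetic condition is imposed, and no noise is added. We further show that a smooth random initialization gives exponential mixing in total variation, and that the stationary density has an Edgeworth expansion of every order in total variation. Under the Bradley–Terry model, the standardized Elo errors are within $O(\sqrt\eta)$ of an isotropic Gaussian in total variation, where $\eta$ is the learning rate, and this rate is sharp in general.

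## 1 Introduction

Many learning systems run indefinitely with a fixed learning rate. Their iterates settle into a stationary distribution, which then determines the uncertainty in the output. The Elo rating system is a prominent case. After each game it takes one stochastic gradient step on the Bradley–Terry log-likelihood.

Aldous (2017) proved that Elo ratings have a unique stationary distribution. Cortez and Tossounian (2024) showed that it has full support and an exponential moment, and that it concentrates at the scale $\sqrt\eta$. Olesker-Taylor and Zanetti (2024) obtained estimation rates for a projected version of the chain. Because Elo does not converge in total variation from a fixed starting point, their analysis adds continuous noise after every game. They list the shape of the stationary distribution among their open problems. None of these works proves that it is absolutely continuous.

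The general theory of SGD does not answer the question. Gaussian limits and moment expansions for small learning rates (Pflug, 1986; Dieuleveut et al., 2020; Haque et al., 2026) are compatible with a singular stationary distribution. Minorization arguments need a continuous component in the noise, which finite data do not supply. Indeed, Camuto et al. (2021) treat the stationary distribution of SGD as a fractal measure and bound generalization error through its dimension.

The difficulty already appears in estimating the mean of a fair sign. The recursion $X\mapsto(1-\eta)X\pm\eta$ generates a Bernoulli convolution, which is singular for certain $\eta<1/2$ (Erdős, 1939). The main positive results for such systems hold outside an exceptional set of parameters (Solomyak, 1995; Simon et al., 2001; Shmerkin, 2014), or under arithmetic separation conditions (Bourgain, 2012; Varjú, 2019; Kittle and Kogler, 2024). Nonlinearity yields polynomial Fourier decay in dimension one (Algom et al., 2023; Baker and Sahlsten, 2023), but the exponents obtained do not imply a density. Brown et al. (2024) prove absolute continuity for open sets of nearly volume-preserving hyperbolic systems, a regime that excludes contracting recursions.

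We use nonlinearity in place of arithmetic. Run the recursion from many starting points with the same data. The points gather into a small cluster, on which any smooth perturbation is close to a polynomial of low degree. Later updates can therefore erase only a few of the coordinates randomized by earlier ones. It follows that a typical trajectory is spread out at scales far below the scale of contraction, and this is enough to produce a density.

*Contributions.* **(1)** Under a Lie-bracket condition on the stochastic gradients, we prove absolute continuity for all small learning rates (Section 3.1). **(2)** We derive exponential mixing and Edgeworth expansions in total variation (Sections 3.2 and 3.3). **(3)** We verify the condition for Elo on every connected graph and for logistic regression on generic data (Section 4).

*Notation.* We write $|\cdot|$ for the Euclidean norm, the operator norm, or the Lebesgue measure of a set, and $\mathbb B(z,\delta)$ for an open ball. Measures are identified with their densities when these exist, and $\|\cdot\|_1$ is the total variation norm. The bracket of two vector fields is $[V,W]=DW\,V-DV\,W$. The logistic function is $\sigma(t)=1/(1+e^{-t})$.

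## 2 Recursive Estimation with Finite Data

### 2.1 The Recursion

Let $\mathcal S$ be a finite set with probabilities $p_s>0$ and losses $g_s:\mathbb R^d\to\mathbb R$. Put $V_s=-\nabla g_s$ and $f_s=\mathrm{id}+\eta V_s$. For i.i.d. observations $s_1,s_2,\ldots$ independent of $X_0$, the iterates are

$$X_t=F_t(X_0),\qquad F_t=f_{s_t}\circ\cdots\circ f_{s_1}.\tag{1}$$

We refer to $(p_s,g_s)_{s\in\mathcal S}$ as the model.

### 2.2 Regularity Conditions

**Assumption 1 (Convex losses).** Each $g_s$ is convex and smooth, and each of its derivatives of order at least one is bounded. The mean loss $\bar g=\sum_sp_sg_s$ has a minimizer $x^*$ with $H=\nabla^2\bar g(x^*)\succ0$.

Let $\mathfrak g_1=\operatorname{span}\{V_s\}$ and $\mathfrak g_{q+1}=\operatorname{span}[\mathfrak g_1,\mathfrak g_q]$. Thus $\mathfrak g_q$ is spanned by the iterated brackets of length $q$.

**Assumption 2 (Bracket condition).** For every $k$ there is a $q$ such that each polynomial vector field of degree at most $k$ is the degree-$k$ Taylor polynomial at $x^*$ of an element of $\mathfrak g_q$.

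Assumption 1 requires strong convexity only near $x^*$, as in the analysis of sub-quadratic losses by Zhang et al. (2025). Assumption 2 is a higher-order analogue of Hörmander's condition, which concerns only the values of the brackets. It fails for affine updates. The following criterion covers our applications.

**Proposition 1 (Logistic fields).** Let $\mathcal A$ be a finite set of nonzero vectors spanning $\mathbb R^d$, and suppose that the graph joining non-orthogonal pairs in $\mathcal A$ is connected. If $\mathfrak g_1$ contains the fields $a$ and $a\,\sigma(\langle a,\cdot\rangle)$ for every $a\in\mathcal A$, then Assumption 2 holds.

## 3 Distribution Theory in Total Variation

We first show that the stationary distribution has a density. The estimate behind this result is uniform in time and polynomial in $1/\eta$. These two features give mixing and Gaussian approximation in turn.

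### 3.1 Absolute Continuity of the Stationary Distribution

**Theorem 1 (Absolute continuity).** Under Assumptions 1–2, there are $\eta_0,\alpha,C>0$, depending only on the model, with the following property. For every $\eta\in(0,\eta_0]$, recursion (1) has a unique stationary distribution $\pi_\eta$. It has a density, and

$$\int|\pi_\eta(x+z)-\pi_\eta(x)|\,dx\le\eta^{-C}|z|^\alpha,\qquad z\in\mathbb R^d.$$

For each $p<\infty$, the density belongs to $L^p$ for all $\eta\le\eta_0(p)$.

In particular, $\pi_\eta$ has Hausdorff dimension $d$. In this regime, complexity measures based on that dimension reduce to the number of parameters.

The proof has three steps. Commutators of the maps $f_s$ supply a fine grid of small perturbations (Appendix A). These perturbations show that the joint motion of many points has nearly full dimension at very fine scales (Appendix B). A second-moment bound for random affine maps then converts nearly full dimension into cancellation (Appendix C).

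The passage from nearly full dimension to cancellation follows the scheme of Bourgain and Gamburd (2008) and Bourgain (2012), whose arithmetic input is replaced here by Appendix B. The idea that the nonlinear part of a contracting composition records its earliest maps also appears in Bárány et al. (2025).

**Remark 1 (Scope).** The constants depend on the dimension, and the proof gives small values of $\eta_0$ and $\alpha$. We do not prove that the density is continuous. Least squares, and hence Bernoulli convolutions, are not covered.

### 3.2 Mixing from a Random Initialization

If $X_0$ is deterministic, then $X_t$ has finite support, so its law is singular with respect to $\pi_\eta$. Randomizing the initial point removes this obstruction.

**Theorem 2 (Mixing in total variation).** In the setting of Theorem 1, if $X_0$ has a density, then $\|\mathrm{Law}(X_t)-\pi_\eta\|_1\to0$. If that density is $C^1$ with compact support, then

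$$\|\mathrm{Law}(X_t)-\pi_\eta\|_1\le\eta^{-C}e^{-c\eta t},\qquad t\ge0.$$

Here $c>0$ depends only on the model, and $C$ depends also on the initial density.

### 3.3 Gaussian Approximation

Let $\Sigma=\sum_sp_sV_s(x^*)V_s(x^*)^\top$, and let $\Gamma$ solve $H\Gamma+\Gamma H=\Sigma$. When $\Sigma\succ0$, write $\varphi$ for the density of $\mathcal N(0,\Gamma)$. Let $\widetilde\pi_\eta$ be the law of $(X-x^*)/\sqrt\eta$ for $X\sim\pi_\eta$.

**Theorem 3 (Edgeworth expansion).** In the setting of Theorem 1, suppose that $\Sigma\succ0$. There are polynomials $P_0=1,P_1,P_2,\ldots$, independent of $\eta$, such that for every $k\ge0$,

$$\Big\|\widetilde\pi_\eta-\sum_{j=0}^k\eta^{j/2}P_j\varphi\Big\|_1\le C_k\,\eta^{(k+1)/2}.$$

With $\bar V=-\nabla\bar g$, the first correction satisfies

$$H\int zP_1(z)\varphi(z)\,dz=\frac12\sum_{i,j}\Gamma_{ij}\,\partial_i\partial_j\bar V(x^*).\tag{2}$$

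If the right side of (2) is nonzero, the case $k=1$ shows that $\|\widetilde\pi_\eta-\varphi\|_1$ has exact order $\sqrt\eta$. For sums of i.i.d. variables, expansions in total variation require a continuous component (Bally and Caramellino, 2016). Here the noise takes finitely many values. Theorems 2 and 3 together give the following finite-time statement.

**Corollary 1 (Gaussian approximation of the iterates).** Under the conditions of Theorem 3, let $X_0$ have a compactly supported $C^1$ density. For $t\ge C\eta^{-1}\log(1/\eta)$,

$$\big\|\mathrm{Law}\big((X_t-x^*)/\sqrt\eta\big)-\mathcal N(0,\Gamma)\big\|_1\le C\sqrt\eta .$$

## 4 Applications

### 4.1 Elo Ratings

Consider $n\ge2$ players. The pair $i<j$ plays with probability $q_{ij}$, and $i$ wins with probability $r_{ij}\in(0,1)$. With $Y$ indicating a win for $i$, the update is

$$X\leftarrow X+\eta\,\{Y-\sigma(X_i-X_j)\}(e_i-e_j).$$

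The state space is the zero-sum hyperplane, identified isometrically with $\mathbb R^{n-1}$. No projection is applied.

**Corollary 2 (Elo).** If the graph $\{q_{ij}>0\}$ is connected, then Theorems 1–3 apply. Under the Bradley–Terry model $r_{ij}=\sigma(x_i^*-x_j^*)$,

$$\big\|\widetilde\pi_\eta-\mathcal N(0,\tfrac12I_{n-1})\big\|_1\le C\sqrt\eta.$$

This order is exact whenever $\sum_{i<j}q_{ij}\sigma''(x_i^*-x_j^*)(e_i-e_j)\ne0$, for example for two players of unequal skill.

The first assertion allows misspecified and intransitive winning probabilities.

### 4.2 Logistic Regression on a Fixed Data Set

Let $a_i\in\mathbb R^d$ be the $i$th feature vector multiplied by its label in $\{\pm1\}$, and let $g_i(x)=\log(1+e^{-\langle a_i,x\rangle})$. Call the data non-separable if $0$ is in the interior of the convex hull of the $a_i$.

**Corollary 3 (Generic data).** Let $n\ge2d+1$. For Lebesgue-almost every non-separable $(a_1,\ldots,a_n)$, Theorems 1–3 apply to SGD with uniform sampling with replacement and any fixed batch size.

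## Appendix A. Regularity Lemmas

Translate so that $x^*=0$. The phrase "for small $\eta$" means $\eta\le\eta_0\le1/2$. The threshold $\eta_0$ may depend on the model and on the fixed parameters of a statement, but never on the radius $R$ or the initial density $h$. Constants $C$ may depend on all of these, but not on $\eta$, time, or spatial scale. Constant factors are absorbed into $\eta^{-C}$.

Let $G\ge1$ bound all $|V_s|$. For small $\eta$, each $f_s$ is a 1-Lipschitz diffeomorphism, and $f_s^{\pm1}$ moves points by at most $G\eta$. We always write $T=\eta N$. The chain rule gives $\Lambda\ge1$, depending only on the model, such that

$$\det DF_N\ge e^{-\Lambda T},\qquad|D^2F_N|\le\Lambda T,\qquad\|(F_N)_*h\|_{W^{1,1}}\le e^{\Lambda T}\|h\|_{W^{1,1}}.\tag{3}$$

The three lemmas of this appendix are proved in Appendix F.

### A.1 Localization

Put $\Omega(R,T)=\{x:|x|\le R+\sqrt\eta\,T\}$. A path $(x_t)_{t=0}^N$ is *$(b,\beta)$-typical* if $|x_t|>b$ for at most $\beta N$ indices.

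**Lemma 1.** There is $\lambda\in(0,1]$, depending only on the model, such that the following hold for all $b,\beta\in(0,1)$, $A>0$, small $\eta$, and $R\ge1$.

1. If $|X_0|\le R$, then $\mathbb P(X_t\notin\Omega(R+1,T))\le Ce^{-AT}$ for all $t$ and $T$.
2. For $x\in\Omega(R,T)$, the path $(F_tx)_{t=0}^N$ is $(b,\beta)$-typical with probability at least $1-Ce^{-AT}$.
3. For $x,y\in\Omega(R,T)$, we have $|F_Nx-F_Ny|\le e^{-\lambda T}$ with probability at least $1-Ce^{-AT}$.

There is a unique stationary distribution $\pi_\eta$. It is the weak limit of the chain from every initial law, and $\pi_\eta(\Omega(2,T)^c)\le Ce^{-AT}$.

### A.2 Configurations of Points

Fix $m\ge1$. Let $\mathcal M\subset(\mathbb R^d)^m$ consist of the tuples $\mathbf x=(x_1,\ldots,x_m)$ of distinct points. Maps and vector fields act on each point separately, and $\operatorname{Jac}F(\mathbf x)=\prod_i\det DF(x_i)$.

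For smooth fields, set $\|W\|_{C^m}=\max_{j\le m}\sup|D^jW|$, and define

$$\mathcal E(\mathbf x)=\{W(\mathbf x):\|W\|_{C^m}<1\},\qquad v(\mathbf x)=|\mathcal E(\mathbf x)|,\qquad\mathcal U(\mathbf x,r)=\mathbf x+r\mathcal E(\mathbf x).$$

The set $\mathcal E(\mathbf x)$ is open, bounded, convex and symmetric. It becomes thin in most directions when the points cluster.

Choose $r_m\in(0,1)$ so small that, when $\|W\|_{C^m}\le r_m$, the map $\mathrm{id}+W$ is a diffeomorphism and precomposition with it or its inverse at most doubles $C^m$ norms. For $r\le r_m$ and $\mathbf y\in\mathcal U(\mathbf x,r)$, this gives

$$\tfrac12\mathcal E(\mathbf x)\subset\mathcal E(\mathbf y)\subset2\mathcal E(\mathbf x),\qquad\mathbf x\in\mathcal U(\mathbf y,2r),\qquad\mathcal U(\mathbf y,r')\subset\mathcal U(\mathbf x,r+2r').\tag{4}$$

**Lemma 2.** There are $q\ge2$, iterated brackets $W_1,\ldots,W_J$ of length $q$, and constants $b\in(0,1)$, $C_1\ge1$ with the following property. If $\mathbf x\in\mathcal M$ satisfies $\max_i|x_i|\le2b$, and $c$ is uniform on $[0,1)^J$, then $\sum_jc_jW_j(\mathbf x)$ has a density bounded by $C_1/v(\mathbf x)$.

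For a word $w$ in the alphabet $\mathcal S$, let $f_w$ be the corresponding composition.

**Lemma 3.** For every integer $B\ge2$, there are words $w(\mathbf n)$, indexed by $\mathbf n\in\{0,\ldots,B-1\}^J$, of a common length $n_0$ and independent of $\eta$, such that for small $\eta$,

$$f_{w(\mathbf n)}=f_{w(\mathbf 0)}\circ(\mathrm{id}+E_{\mathbf n}),\qquad\Big\|E_{\mathbf n}-\eta^q\sum_jn_jW_j\Big\|_{C^m}\le C\eta^{q+1}.$$

The same holds, with possibly different words, for the family $(f_s^{-1})$.

## Appendix B. Proof of Anti-Concentration

### B.1 Propagation of a Local Supremum

For $\phi\ge0$ on $\mathcal M$ and a radius $r$, put $\phi^*(\mathbf x)=\sup_{\mathcal U(\mathbf x,r)}\phi$. The relation $\mathbf y\in\mathcal U(\mathbf x,r)$ is open in $(\mathbf x,\mathbf y)$, so $\phi^*$ is lower semicontinuous. The quantity $\int\phi^*$ is a version of the Wiener amalgam norm.

**Lemma 4.** Fix $m\ge1$ and $\epsilon,A>0$. There are $b,\beta\in(0,1)$ and, for small $\eta$, a radius $r\le r_m/10$ with the following property. For every $N$, on an enlarged probability space, there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le e^{-AT}$ such that

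$$\mathbb E\big[\phi(F_N\mathbf x)\operatorname{Jac}F_N(\mathbf x)\,;\ \mathcal G\cap\mathcal H(\mathbf x)\big]\le\frac{\eta^{-C}e^{\epsilon T}}{v(\mathbf x)}\int\phi^*$$

for all $\mathbf x\in\mathcal M$ and measurable $\phi\ge0$. Here $\mathcal H(\mathbf x)$ is the event that all $m$ paths are $(b,\beta)$-typical. The same holds for the recursion driven by $(f_s^{-1})$.

*Proof.* The argument is identical for the two families.

**Step 1: constants.** Take $q,W_j,b,C_1$ from Lemma 2, and set

$$C_0=1+\sum_j\|W_j\|_{C^m},\qquad C_2=2C_1(40C_0)^{dm}.$$

Choose $S\ge1$ with $C_2\le e^{\epsilon S/2}$.

Let $\bar F$ be a composition of at most $4S/\eta$ maps. By the chain rule and Gronwall's inequality, the derivatives of $\bar F$ and $\bar F^{-1}$ of orders $1,\ldots,m+1$ are bounded uniformly in $\eta$. Hence, for some $L\ge1$ independent of $\eta$, the field $\{\bar F\circ(\mathrm{id}+W)-\bar F\}\circ\bar F^{-1}$ has $C^m$ norm at most $L\|W\|_{C^m}$ whenever $\|W\|_{C^m}\le1$. Therefore

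$$\bar F(\mathcal U(\mathbf y,r'))\subset\mathcal U(\bar F\mathbf y,Lr'),\qquad r'\le r_m.\tag{5}$$

Choose an integer $B\ge2L$, apply Lemma 3, and put $r=C_0B\eta^q$. For small $\eta$, all $\|E_{\mathbf n}\|_{C^m}<r$.

**Step 2: one piece of the trajectory.** Consider $F=\bar F\circ(\mathrm{id}+E)$, where $\bar F$ is deterministic and as above. Either $E=0$, or $E=E_{\mathbf n}$ with $\mathbf n$ uniform. In the second case call the piece *active*. Let $\omega(\mathbf x)=1$ if the piece is active and $\max_i|x_i|\le2b$. Otherwise let $\omega(\mathbf x)=B^{-dm}$. Define

$$\mathcal T\phi(\mathbf x)=\omega(\mathbf x)\,\mathbb E[\phi(F\mathbf x)\operatorname{Jac}F(\mathbf x)].$$

We claim that

$$\int(\mathcal T\phi)^*\le C_2\int\phi^*.\tag{6}$$

Put $\psi=(\phi^*\circ\bar F)\operatorname{Jac}\bar F$, so that $\int\psi=\int\phi^*$. Suppose that

$$\mathbf y\in\mathbf x+E(\mathbf x)+(r/B)\mathcal E(\mathbf x).\tag{7}$$

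Then $\mathbf y\in\mathcal U(\mathbf x,2r)$, and (4) gives $\mathbf x+E(\mathbf x)\in\mathcal U(\mathbf y,2r/B)$. By (5), $F\mathbf x\in\mathcal U(\bar F\mathbf y,r)$. Since $r\to0$ as $\eta\to0$, we also have $\operatorname{Jac}F(\mathbf x)\le2\operatorname{Jac}\bar F(\mathbf y)$ for small $\eta$. Thus

$$\phi(F\mathbf x)\operatorname{Jac}F(\mathbf x)\le2\psi(\mathbf y).$$

We now choose $\mathbf y$ at random subject to (7). It may always be taken uniform on the set in (7), in which case its density is at most $B^{dm}/\{r^{dm}v(\mathbf x)\}$.

If $\omega(\mathbf x)=1$, there is a better choice. Write $\mathbf n=\lfloor Bc\rfloor$ with $c$ uniform on $[0,1)^J$, and take

$$\mathbf y=\mathbf x+B\eta^q\sum_jc_jW_j(\mathbf x).$$

Lemma 3 gives (7) for small $\eta$. Lemma 2 bounds the density of $\mathbf y$ by $C_1C_0^{dm}/\{r^{dm}v(\mathbf x)\}$. In both cases,

$$\mathcal T\phi(\mathbf x)\le\frac{2C_1C_0^{dm}}{r^{dm}v(\mathbf x)}\int_{\mathcal U(\mathbf x,2r)}\psi.$$

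If $\mathbf x'\in\mathcal U(\mathbf x,r)$ and $\mathbf y\in\mathcal U(\mathbf x',2r)$, then (4) gives $\mathbf x\in\mathcal U(\mathbf y,10r)$ and $v(\mathbf y)\le4^{dm}v(\mathbf x')$. Hence

$$(\mathcal T\phi)^*(\mathbf x)\le2C_1(4C_0)^{dm}\int\frac{\mathbf 1\{\mathbf x\in\mathcal U(\mathbf y,10r)\}}{r^{dm}v(\mathbf y)}\,\psi(\mathbf y)\,d\mathbf y.$$

Integrating over $\mathbf x$ proves (6).

**Step 3: decomposition into pieces.** Split the observations into blocks of length $n_0$. The law of a block dominates $p_0$ times the law of $w(\mathbf n)$ with $\mathbf n$ uniform, where $p_0=(\min_sp_s)^{n_0}$. We can therefore mark blocks independently with probability $p_0$ so that, given the marks, the blocks are independent and each marked block equals $w(\mathbf n)$ for its own uniform $\mathbf n$.

Let $N_0\in[S/\eta,2S/\eta]$ be a multiple of $n_0$. Consider the $\lfloor N/N_0\rfloor\le T/S$ consecutive complete intervals of length $N_0$. Let $\mathcal G$ be the event that at most $\beta T$ of them contain no marked block. For any fixed $\beta>0$ and small $\eta$,

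$$\mathbb P(\mathcal G^c)\le2^T(1-p_0)^{\beta TN_0/n_0}\le e^{-AT}.$$

In each interval, select the first marked block and cut the trajectory at its start. If there is no marked block, cut at the start of the interval. This produces at most $T/S+1$ pieces, each of length at most $2N_0$. Condition on the marks and on all observations outside the selected blocks. The pieces are then independent and have the form in Step 2.

For every $\phi\ge0$, (4) gives $\phi(\mathbf x)\le\phi^*(\mathbf y)$ whenever $\mathbf y\in\mathcal U(\mathbf x,r/2)$. Consequently $\phi(\mathbf x)\le(2/r)^{dm}v(\mathbf x)^{-1}\int\phi^*$. Apply this to the composition of the operators $\mathcal T$, and use (6):

$$\mathbb E\Big[\phi(F_N\mathbf x)\operatorname{Jac}F_N(\mathbf x)\prod\omega\Big]\le\frac{(2/r)^{dm}C_2^{T/S+1}}{v(\mathbf x)}\int\phi^*.\tag{8}$$

The expectation is conditional, and each weight is evaluated at the start of its piece.

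If a point has norm greater than $2b$ at a cut, it has norm greater than $b$ for at least $b/(G\eta)$ times in that interval. On $\mathcal H(\mathbf x)$ there are therefore at most $mG\beta T/b$ such cuts. On $\mathcal G\cap\mathcal H(\mathbf x)$, at most $1+(1+mG/b)\beta T$ weights differ from one. Choose $\beta$ so small that $\prod\omega\ge B^{-dm}e^{-\epsilon T/2}$ on this event. The lemma follows from (8). ∎

### B.2 Nearly Full Dimension of the Iterates

Let $h$ be a $C^1$ probability density supported in $\mathbb B(0,R)$, with $R\ge1$. Write $\nu_t$ for the law of $X_t$ when $X_0\sim h$.

**Lemma 5.** For every $\epsilon\in(0,1)$ and small $\eta$,

$$\nu_t(\mathbb B(z,\delta))\le\eta^{-C}\delta^{d-\epsilon},\qquad t\ge0,\quad z\in\mathbb R^d,\quad0<\delta\le1.$$

*Proof.* Apply Lemma 4 to the inverse maps in reverse order, with $m=1$, $\phi=h$, and $\epsilon\lambda$ in place of $\epsilon$. Integrate over starting points $y\in D$ and substitute $y=F_Nx$. Typicality is invariant under time reversal, so Lemma 1(2) gives, for every Borel set $D$,

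$$\nu_N(D)\le\eta^{-C}e^{\epsilon\lambda T}|D|+Ce^{-AT}.\tag{9}$$

Take $A=d\Lambda/\epsilon$ and put $u=\log(1/\delta)$.

If $\eta t\le\epsilon u/\Lambda$, the density of $\nu_t$ is at most $C\delta^{-\epsilon}$ by (3). If $\epsilon u/\Lambda\le\eta t\le u/\lambda+1$, use (9) with $N=t$.

For larger $t$, put $N=\lceil u/(\lambda\eta)\rceil$. Apply the last $N$ maps both to $X_{t-N}$ and to an independent point with density $h$. Parts 1 and 3 of Lemma 1 give

$$\nu_t(\mathbb B(z,\delta))\le\nu_N(\mathbb B(z,2\delta))+Ce^{-AT},$$

and (9) completes the proof. ∎

### B.3 Anti-Concentration below the Contraction Scale

**Lemma 6.** Fix $\epsilon\in(0,1)$ and put $K=4\Lambda/\epsilon$. There is $m_0$ such that the following holds for every $m\ge m_0$ and small $\eta$. Let $0<\delta<1/2$ and $N=\lceil\log(1/\delta)/(K\eta)\rceil$. If $\mathbf x\in\mathcal M\cap\Omega(R,T)^m$ and $\mathcal B\subset\mathbb R^{dm}$ is a union of cubes of the grid of side $\delta$, then

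$$\mathbb P(F_N\mathbf x\in\mathcal B)\le\eta^{-C}\Big\{\delta^{-\epsilon m}\frac{|\mathcal B|}{v(\mathbf x)}+\delta^m\Big\}.$$

*Proof.* Put $k=\lceil K/\lambda\rceil$, so that $e^{-k\lambda T}\le\delta$, and suppose $m\ge k$. Let $\mathcal D$ be the set of configurations of diameter at most $e^{-\lambda T}$ whose points have norm at most $R+2GT$.

Apply Lemma 4 with its parameter $\epsilon$ equal to one and $A=Km$. By Lemma 1, the event $\mathcal G\cap\mathcal H(\mathbf x)\cap\{F_N\mathbf x\in\mathcal D\}$ fails with probability at most $C\delta^m$. For $\phi=\mathbf 1_{\mathcal B\cap\mathcal D}$, the Jacobian bound in (3) gives

$$\mathbb P(F_N\mathbf x\in\mathcal B)\le\frac{\eta^{-C}e^{(1+\Lambda m)T}}{v(\mathbf x)}\int\phi^*+C\delta^m.\tag{10}$$

If $\phi^*(\mathbf z)=1$, then (4) gives $\mathbf z=\mathbf y+W(\mathbf y)$ for some $\mathbf y\in\mathcal B\cap\mathcal D$ and $\|W\|_{C^m}\le1$. Choose $y_0\in e^{-\lambda T}\mathbb Z^d$ nearest to $y_1$. Let $p$ be the Taylor polynomial of $W$ at $y_0$ of degree $k-1$, with coefficients rounded to $\delta\mathbb Z$. Taylor's theorem gives

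$$|\mathbf z-\mathbf y-p(\mathbf y)|\le C\delta.$$

There are at most $C\delta^{-D}$ possible pairs $(y_0,p)$, where $D$ depends only on $d$ and $k$. In particular, $D$ does not depend on $m$. For each pair, $\mathrm{id}+p$ is $C$-Lipschitz on a ball around $y_0$ containing all the $y_i$. Each cube of $\mathcal B$ therefore accounts for a set of $\mathbf z$ of volume at most $C\delta^{dm}$. Hence

$$\int\phi^*\le C\delta^{-D}|\mathcal B|.$$

Finally, $e^{(1+\Lambda m)T}\le C\delta^{-\epsilon m/2}$. Take $m_0\ge\max(k,2D/\epsilon)$ and use (10). ∎

## Appendix C. Proof of Theorems 1 and 2

Fix an even, smooth, compactly supported probability density $\chi$, and put $\chi_\rho=\rho^{-d}\chi(\cdot/\rho)$.

### C.1 Cancellation at Each Scale

**Lemma 7.** There is $\alpha_0\in(0,1)$, depending only on the model, such that for small $\eta$,

$$\|\nu_t*(\chi_\rho-\chi_{\rho/2})\|_1\le\eta^{-C}\rho^{\alpha_0},\qquad t\ge0,\quad0<\rho\le1.$$

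*Proof.* We may assume that $\rho$ is below a constant independent of $\eta$. Apply Lemma 6 with $\epsilon=1/\{40(d+1)\}$. Choose an integer $M\ge60$ with $m=(d+1)M\ge m_0$. Set

$$\delta=\rho^2,\qquad\ell=\rho^{2/3},\qquad\tau=\rho^{1/(dm^2)},$$

and take $N$ and $T$ as in that lemma. If $t<N$, then (3) bounds the required norm by $C\rho e^{\Lambda T}\le C\rho^{1/2}$. Assume now that $t\ge N$, and put $\mu=\nu_{t-N}$.

By duality, it suffices to bound

$$\int u\,d\nu_t=\mathbb E\int u\circ F_N\,d\mu$$

for $u=\psi*(\chi_\rho-\chi_{\rho/2})$ with $|\psi|\le1$. Such a function satisfies

$$|u|\le2,\qquad|\nabla u|\le C/\rho,\qquad\Big|\frac1{|Q'|}\int_{Q'}u\Big|\le\frac{C\rho}{\operatorname{side}(Q')}\tag{11}$$

for every cube $Q'$. The last bound follows by moving the convolution onto $\mathbf 1_{Q'}$.

**Step 1: local affine approximation.** Consider the grid cubes $Q=x_Q+[0,\ell)^d$ meeting $\Omega(R+1,T)$. Call one *heavy* if $\mu(Q)\ge\ell^d\rho^{1/60}$. By Lemma 1 with $A=K$, the mass outside the heavy cubes is at most $C(1+T)^d\rho^{1/60}$.

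For a heavy cube, let $\mu_Q$ be the law of $(x-x_Q)/\ell$ under $\mu(\cdot\mid Q)$. Put

$$\mathbf x_Q=(x_Q,x_Q+\ell e_1,\ldots,x_Q+\ell e_d).$$

For $\mathbf y=(y_0,\ldots,y_d)$, let $Y$ be the matrix with columns $y_j-y_0$, and define

$$I_Q(\mathbf y)=\int u(y_0+Y\xi)\,\mu_Q(d\xi).$$

By (3) and (11),

$$\Big|\frac1{\mu(Q)}\int_Qu\circ F_N\,d\mu-I_Q(F_N\mathbf x_Q)\Big|\le CT\rho^{1/3}.\tag{12}$$

**Step 2: most affine maps produce cancellation.** Put $R_T=R+3+2GT$. Take $y_0$ uniform on $[-R_T,R_T]^d$ and, independently, $Y$ uniform on $[-2\ell,2\ell]^{d\times d}$.

For $\xi\in[0,1]^d$, the laws of $(y_0+Y\xi,Y)$ and $(y_0,Y)$ differ by $O(\ell)$ in total variation. Thus

$$\mathbb E[u(y_0+Y\xi)u(y_0+Y\xi')]=\mathbb E[u(y_0)u(y_0+Y(\xi'-\xi))]+O(\ell).$$

Average first over a column of $Y$ for which $|\xi'_j-\xi_j|$ is largest. By (11), the last expectation has absolute value at most $C\min\{1,\rho/(\ell|\xi-\xi'|)\}$.

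Integrate against $\mu_Q\otimes\mu_Q$, splitting at $\ell|\xi-\xi'|=\rho^{5/6}$. Lemma 5 with exponent $d-1/60$ gives

$$\mathbb E I_Q^2\le C\rho^{1/6}+\frac{\eta^{-C}\rho^{(5/6)(d-1/60)}}{\ell^d\rho^{1/60}}\le\eta^{-C}\rho^{2/15}.\tag{13}$$

Let $\mathcal B_Q$ be the union of the $\delta$-grid cubes meeting

$$\{\mathbf y:\ |y_0|\le R_T-1,\ \max_j|y_j-y_0|\le\ell,\ |I_Q(\mathbf y)|\ge2\rho^{1/60}\}.$$

The function $I_Q$ is $C/\rho$-Lipschitz. Hence $\mathcal B_Q$ lies in the sampling region above, and $|I_Q|\ge\rho^{1/60}$ on it. By (13) and Chebyshev's inequality,

$$|\mathcal B_Q|\le\eta^{-C}(1+T)^d\ell^{d^2}\rho^{1/10}.\tag{14}$$

Call $Q$ *bad* if $|I_Q(F_N\mathbf x_Q)|\ge2\rho^{1/60}$. Since $F_N$ is 1-Lipschitz and moves points by at most $GT$, a bad cube satisfies $F_N\mathbf x_Q\in\mathcal B_Q$.

**Step 3: separated cubes are rarely all bad.** Let $Q_1,\ldots,Q_M$ be heavy cubes whose corners $x_{Q_i}$ are at mutual distance at least $\tau$. Put $\mathbf x=(\mathbf x_{Q_1},\ldots,\mathbf x_{Q_M})\in\Omega(R+2,T)^m$.

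Take a smooth cutoff $\theta$ equal to one on $\mathbb B(0,1/4)$ and supported in $\mathbb B(0,1/2)$. The field

$$W(x)=\sum_{i=1}^M\theta\Big(\frac{x-x_{Q_i}}\tau\Big)\{b_i+A_i(x-x_{Q_i})\}$$

has $C^m$ norm less than one if all entries of the vectors $b_i$ and matrices $A_i$ are at most $c\tau^m$ in absolute value. Its values on $\mathbf x_{Q_i}$ are $b_i$ and $b_i+\ell A_ie_j$. Therefore

$$v(\mathbf x)\ge(c\tau^m)^{dm}\ell^{d^2M}=c^{dm}\rho\,\ell^{d^2M}.$$

Apply Lemma 6 to $\prod_i\mathcal B_{Q_i}$. Since $\delta^{-\epsilon m}=\rho^{-M/20}$ and $T\le C\log(1/\rho)$, (14) yields

$$\mathbb P(Q_1,\ldots,Q_M\text{ are bad})\le\eta^{-C}\{(1+T)^{dM}\rho^{M/20-1}+\rho^{2m}\}\le\eta^{-C}\rho.$$

Let $Z$ be the total $\mu$-mass of the bad heavy cubes. Expand $Z^M$ as a sum over $M$-tuples of cubes. By Lemma 5, the tuples that are not $\tau$-separated have total weight at most $\eta^{-C}\tau^{1/2}$. Consequently,

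$$\mathbb EZ\le(\mathbb EZ^M)^{1/M}\le\eta^{-C}\tau^{1/(2M)}.$$

Together with Step 1, this gives

$$\Big|\int u\,d\nu_t\Big|\le C(1+T)^d\rho^{1/60}+CT\rho^{1/3}+2\mathbb EZ.$$

The lemma follows with $\alpha_0=1/(2Mdm^2)$. ∎

### C.2 Proof of Theorem 1

Summing Lemma 7 over the scales $2^{-j}\rho$ gives

$$\|\nu_t-\nu_t*\chi_\rho\|_1\le\eta^{-C}\rho^{\alpha_0}.\tag{15}$$

Fix one initial density and let $t\to\infty$. Total variation is lower semicontinuous under weak convergence, so

$$\|\pi_\eta-\pi_\eta*\chi_\rho\|_1\le\eta^{-C}\rho^{\alpha_0}.\tag{16}$$

Thus $\pi_\eta$ is a total-variation limit of absolutely continuous measures, and it has a density.

Its $L^1$ distance from its translate by $z$ is at most $2\eta^{-C}\rho^{\alpha_0}+C|z|/\rho$. For $|z|\le1$, take $\rho=|z|^{1/2}$ to obtain $\alpha=\alpha_0/2$. For $|z|>1$ the assertion is trivial.

Lemma 5 also passes to the weak limit. It gives $\|\pi_\eta*(\chi_\rho-\chi_{\rho/2})\|_\infty\le\eta^{-C}\rho^{-\epsilon}$. Interpolation with (16) bounds the $L^p$ norm of this function by $\eta^{-C}\rho^{\alpha_0/p-\epsilon}$. Take $\epsilon=\alpha_0/(2p)$ and sum over dyadic scales. ∎

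### C.3 Proof of Theorem 2

Couple the chain started at $x$, where $|x|\le R$, with a stationary chain driven by the same observations. Lemma 1 gives

$$\|(\mathrm{Law}(F_tx)-\pi_\eta)*\chi_\rho\|_1\le Ce^{-\lambda\eta t}/\rho,\qquad0<\rho\le1.\tag{17}$$

Integrate against $h$, add (15) and (16), and take $\rho=e^{-\lambda\eta t/2}$. This proves the bound with $c=\lambda\alpha_0/2$.

Compactly supported $C^1$ densities are dense among densities in $L^1$, and Markov kernels contract total variation. Since $\eta_0$ does not depend on $h$, convergence follows for every initial density. ∎

## Appendix D. Proof of Theorem 3

Put $\varepsilon=\sqrt\eta$. In the coordinate $z=x/\varepsilon$, the updates are $z\mapsto z+\varepsilon V_s(\varepsilon z)$. Let $\mathcal P$ be the induced Markov operator on signed densities, and let $\mathcal V$ be the space of polynomials multiplied by $\varphi$.

The inverse updates move points by at most $G\varepsilon$. Their derivatives in $\varepsilon$, and those of their Jacobians, grow at most polynomially in $z$. Taylor's theorem in the change-of-variables formula therefore gives, for $h\in\mathcal V$ and every $n$,

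$$\mathcal Ph=h+\sum_{j=1}^n\varepsilon^jL_jh+O_{L^1}(\varepsilon^{n+1}).$$

Each $L_j$ preserves $\mathcal V$ and satisfies $\int L_jh=0$. Testing against smooth functions and using $\bar V(0)=0$ gives

$$L_1=0,\qquad L_2h=\operatorname{div}(Hz\,h)+\tfrac12\operatorname{tr}(\Sigma\nabla^2h).$$

The equation for $\Gamma$ gives $L_2\varphi=0$. In orthonormal coordinates where $H=\operatorname{diag}(\lambda_i)$, differentiation gives $L_2\partial^\kappa\varphi=-(\sum_i\kappa_i\lambda_i)\partial^\kappa\varphi$ for every multi-index $\kappa$. These derivatives span $\mathcal V$, so $L_2$ is invertible on the elements of $\mathcal V$ with integral zero.

Define $h_0=\varphi$, and define $h_n=P_n\varphi$ recursively by

$$L_2h_n=-\sum_{j=3}^{n+2}L_jh_{n+2-j},\qquad\int h_n=0.$$

For $h^\eta=\sum_{n=0}^{k+2}\varepsilon^nh_n$, we obtain $\|\mathcal Ph^\eta-h^\eta\|_1\le C\eta^{(k+5)/2}$. With $N=\lceil\eta^{-2}\rceil$, telescoping gives

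$$\|\mathcal P^Nh^\eta-h^\eta\|_1\le C\eta^{(k+1)/2}.$$

Return to the coordinate $x$, keeping the same notation. The signed measure $h^\eta$ has mass one and bounded total variation. Its variation outside $\mathbb B(0,1)$ is at most $Ce^{-c/\eta}$. Hence (17) gives

$$\|(\mathcal P^Nh^\eta-\pi_\eta)*\chi_\rho\|_1\le Ce^{-c/\eta}/\rho.$$

Also $\|h^\eta-h^\eta*\chi_\rho\|_1\le C\rho/\sqrt\eta$. Combining these bounds with (16),

$$\|\pi_\eta-h^\eta\|_1\le\eta^{-C}\rho^{\alpha_0}+Ce^{-c/\eta}/\rho+C\eta^{(k+1)/2}+C\rho/\sqrt\eta.$$

Take $\rho$ to be a sufficiently high fixed power of $\eta$. The right side is then $O(\eta^{(k+1)/2})$, as are the last two terms of $h^\eta$. This proves the expansion.

Finally, $\int z(\mathcal Ph-h)=\int\varepsilon\bar V(\varepsilon z)h$. Comparing coefficients gives

$$\int zL_2h=-H\int zh,\qquad\int zL_3h=\tfrac12\int D^2\bar V(0)[z,z]\,h.$$

Substituting these into $L_2h_1=-L_3\varphi$ proves (2). ∎

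## Appendix E. Verification of the Bracket Condition

### E.1 Proof of Proposition 1

**Step 1: one direction.** Write $\{\phi,\psi\}=\phi\psi'-\psi\phi'$. Then

$$[a\,\phi(\langle a,\cdot\rangle),\ a\,\psi(\langle a,\cdot\rangle)]=|a|^2a\,\{\phi,\psi\}(\langle a,\cdot\rangle).$$

Let $\mathfrak a_1=\operatorname{span}(1,\sigma)$ and $\mathfrak a_{q+1}=\operatorname{span}\{\mathfrak a_1,\mathfrak a_q\}$. Since $\sigma'=\sigma(1-\sigma)$, all these functions are polynomials in $\sigma$. In particular,

$$\{\sigma,\{1,\sigma\}\}=-\sigma^3(1-\sigma)\in\mathfrak a_3.$$

If the lowest power in $\psi$ is $\sigma^j$ with $j\ge2$, the lowest powers in $\{1,\psi\}$ and $\{\sigma,\psi\}$ are $\sigma^j$ and $\sigma^{j+1}$. Hence $\mathfrak a_q$ has elements with lowest powers $3,\ldots,q$, and $\dim\mathfrak a_q\ge q-2$.

Fix $t_0\in\mathbb R$ and $k$. For large $q$, some nonzero $\psi\in\mathfrak a_q$ vanishes at $t_0$ to an order $j\ge k+2$. This order is finite by analyticity.

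Bracketing with $\sigma-\sigma(t_0)$ preserves the order $j$, while bracketing with $1$ lowers any positive order by one. Apply the first operation repeatedly and then the second. For every $q'\ge q+j$, this produces elements of $\mathfrak a_{q'}$ of each order $0,\ldots,j$. Thus $\mathfrak a_{q'}$ realizes every Taylor polynomial of degree $k$ at $t_0$, for all large $q'$.

**Step 2: polynomial fields.** Use $x-x^*$ as the coordinate, and call it $x$ again. Let

$$\mathfrak h_1=\operatorname{span}\{a\langle a,x\rangle^j:a\in\mathcal A,\ j\ge0\},\qquad\mathfrak h_{r+1}=\operatorname{span}[\mathfrak h_1,\mathfrak h_r].$$

The identity $[a,a\langle a,x\rangle^{j+1}]=(j+1)|a|^2a\langle a,x\rangle^j$ gives $\mathfrak h_1\subset\mathfrak h_2$. So the spaces $\mathfrak h_r$ increase, and their union $\mathfrak h$ is a Lie algebra. We show that it contains all polynomial fields. This is immediate for $d=1$, so assume $d\ge2$.

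Normalize the vectors in $\mathcal A$ and identify linear fields with matrices. The matrix commutators satisfy

$$[aa^\top,bb^\top]=\langle a,b\rangle(ab^\top-ba^\top),\qquad[aa^\top,ab^\top-ba^\top]=ab^\top+ba^\top-2\langle a,b\rangle aa^\top.$$

Thus $ab^\top\in\mathfrak h$ for non-orthogonal $a,b\in\mathcal A$. The identity $[ab^\top,bc^\top]=ac^\top-\langle a,c\rangle bb^\top$ extends this along paths to all pairs. Since $\mathcal A$ spans $\mathbb R^d$, all linear fields belong to $\mathfrak h$.

The homogeneous fields of degree $j$ in $\mathfrak h$ form a finite-dimensional space that is invariant under brackets with linear fields. It is therefore invariant under $W\mapsto MW(M^{-1}\cdot)$ for $\det M>0$.

Fix $a\in\mathcal A$. Given $v,w$ with $\langle v,w\rangle\ne0$, choose such an $M$ with $Ma=v$ and $M(a^\perp)=w^\perp$. This shows that $v\langle w,x\rangle^j\in\mathfrak h$. These fields span all homogeneous fields of degree $j$.

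**Step 3: a common length.** Given $k$, choose $r$ so that $\mathfrak h_r$ contains all fields of degree at most $k$. The degree-$k$ Taylor polynomial of a bracket of length $r$ depends only on the degree-$(k+r)$ Taylor polynomials of its entries.

By Step 1, there is one $q$ such that every element of $\mathfrak h_1$ is matched to that order by an element of $\mathfrak g_q$. By the Jacobi identity, brackets of $r$ such elements belong to $\mathfrak g_{qr}$. This proves Assumption 2. ∎

### E.2 Proof of Corollary 2

For $a=e_i-e_j$ and $y\in\{0,1\}$, take $g_{a,y}(x)=\log(1+e^{\langle a,x\rangle})-y\langle a,x\rangle$. The edge vectors span the zero-sum hyperplane, and both outcomes have positive probability. The mean loss is therefore coercive, with $H\succ0$ and $\Sigma\succ0$.

We have $V_{a,1}-V_{a,0}=a$ and $V_{a,0}=-a\sigma(\langle a,\cdot\rangle)$. Edges sharing a vertex have non-orthogonal vectors, so Proposition 1 applies.

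Under the Bradley–Terry model, $\Sigma=H=\sum q_{ij}\sigma'(\langle a,x^*\rangle)aa^\top$, which gives $\Gamma=I/2$. Since $|a|^2=2$, the right side of (2) is $-\frac12\sum q_{ij}\sigma''(\langle a,x^*\rangle)a$. ∎

### E.3 Proof of Corollary 3

Let $\mathcal O$ be the open set of non-separable data sets. On $\mathcal O$, Assumption 1 holds and $\Sigma\succ0$. The implicit function theorem shows that $x^*$ is real analytic in the data.

A data set belongs to $\mathcal O$ exactly when $a_1,\ldots,a_{n-1}$ span $\mathbb R^d$ and $a_n=-\sum_{i<n}\theta_ia_i$ with all $\theta_i>0$. Full-rank $d\times(n-1)$ matrices form a connected set because $n-1>d$. Hence $\mathcal O$ is connected.

Choose a data set containing $\pm a_1,\ldots,\pm a_d$, where the $a_i$ form a pairwise non-orthogonal basis. It belongs to $\mathcal O$ and satisfies the hypothesis of Proposition 1.

For each $k$, some collection of brackets of equal length therefore has Taylor polynomials forming a basis at this data set. The corresponding determinant, evaluated at $x^*$, is a nonzero analytic function on $\mathcal O$. Its zero set is null, and so is the union of these zero sets over $k$.

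Batches drawn with replacement include batches of identical observations. Their gradient fields thus include all the original fields, and their covariance is a positive multiple of $\Sigma$. ∎

## Appendix F. Proof of Auxiliary Lemmas

### F.1 Proof of Lemma 1

We use an exponential drift argument, as in Hajek (1982) and Zhang et al. (2025). Let $\Psi(x)=\sqrt{1+|x|^2}-1$. Convexity and $H\succ0$ give

$$\langle\nabla\Psi,\bar V\rangle\le-c(1\wedge|x|^2),\qquad|\nabla\Psi|^2\le1\wedge|x|^2,\qquad\nabla^2\Psi\preceq I.$$

For a sufficiently small fixed $\theta>0$, put $U=e^{\theta\Psi/\eta}$. Taylor's theorem and Hoeffding's lemma give model constants $c_0,c_1>0$ with

$$\mathbb E\,U(f_sx)\le U(x)\exp\{-c_0(1\wedge|x|^2)+c_1\eta\}.\tag{18}$$

The exponential factor is at most $e^{-\eta}$ unless $|x|^2\le C\eta$, in which case $U(x)\le C$. Thus $\mathbb EU(f_sx)\le e^{-\eta}U(x)+C\eta$, and $\sup_t\mathbb EU(X_t)\le Ce^{\theta R/\eta}$ when $|X_0|\le R$. Since $\Psi\ge|x|-1$, Markov's inequality bounds the probability in part 1 by $Ce^{-\theta T/\sqrt\eta}$.

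Iterating (18) from $x\in\Omega(R,T)$ gives

$$\mathbb E\exp\Big\{c_0\sum_{t=0}^N(1\wedge|F_tx|^2)\Big\}\le\exp\{\theta RN/T+\theta\sqrt\eta N+c_1\eta(N+1)\}.$$

For small $\eta$ and $T\ge T_0(R,b,\beta)$, the probability of an atypical path is therefore at most $e^{-c_0b^2\beta N/2}\le e^{-AT}$. Bounded $T$ is covered by the constant $C$. This proves part 2.

For part 3, write $f_sx-f_sy=(I-\eta M)(x-y)$, where $M$ is the average of $\nabla^2g_s$ over the segment from $x$ to $y$. For small $\eta$ we have $0\preceq\eta M\preceq I$, so

$$|f_sx-f_sy|^2\le(1-\eta\zeta)|x-y|^2,\qquad\zeta=\frac{\langle x-y,M(x-y)\rangle}{|x-y|^2}.$$

The variable $\zeta$ is bounded and nonnegative. Its mean is at least a model constant $c_2>0$ when both points lie in a sufficiently small fixed ball.

By part 2, both paths lie in that ball for at least $N/2$ of the first $N$ steps, except with probability $Ce^{-AT}$. Azuma's inequality then gives $\sum_t\zeta_t\ge c_2N/4$, outside an additional event of probability $e^{-cN}$. Hence

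$$|F_Nx-F_Ny|\le2(R+T)e^{-c_2T/8}.$$

Take $\lambda=\min(1,c_2/10)$, again absorbing bounded $T$ into $C$.

Part 1 gives tightness, and the chain is Feller, so a stationary law exists. Part 3 gives uniqueness and weak convergence from every initial law. The stationary tail bound follows from part 1 with $R=1$ by passing to the limit. ∎

### F.2 Proof of Lemma 2

By Assumption 2, choose brackets $W_1,\ldots,W_J$ of one length $q$ whose Taylor polynomials at zero form a basis of the polynomial fields of degree at most $m-1$. We can ensure $q\ge2$ by applying the assumption with a larger $k$, because $\mathfrak g_1$ is finite-dimensional.

We use Kergin interpolation (Kergin, 1980; Micchelli and Milman, 1980). The polynomial

$$\mathcal K_{\mathbf x}W(y)=\sum_{j=0}^{m-1}\int_{\Delta_j}D^jW\Big(\sum_{i=1}^{j+1}t_ix_i\Big)[y-x_1,\ldots,y-x_j]\,dt$$

agrees with $W$ at $x_1,\ldots,x_m$. Here $\Delta_j$ is the standard $j$-simplex, with volume $1/j!$.

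This formula is continuous in $\mathbf x$, including at repeated points, and it gives the Taylor polynomial at $\mathbf x=0$. For small $b$ and $\max_i|x_i|\le2b$, the polynomials $\mathcal K_{\mathbf x}W_j$ therefore form a uniformly well-conditioned basis.

If $\|W\|_{C^m}<1$, the coefficients of $\mathcal K_{\mathbf x}W$ are bounded. Consequently $W(\mathbf x)=\sum_jc_jW_j(\mathbf x)$ with all $|c_j|\le C$.

Among the vectors $W_j(\mathbf x)\in\mathbb R^{dm}$, choose $dm$ whose determinant has the largest absolute value $D$. By Cramer's rule, each remaining vector is a combination of these with coefficients in $[-1,1]$. Hence $v(\mathbf x)\le(2CJ)^{dm}D$.

For uniform $c$, condition on the coordinates not selected. The conditional density of $\sum_jc_jW_j(\mathbf x)$ is at most $1/D\le(2CJ)^{dm}/v(\mathbf x)$. ∎

### F.3 Proof of Lemma 3

Let $\mathfrak D_i$ be the group of germs at $\eta=0$ of families $\mathrm{id}+\eta^iU(\eta,\cdot)$, where $U$ is smooth and bounded together with each of its derivatives. Call $U(0,\cdot)$ the leading field. Within $\mathfrak D_i$, leading fields add under composition.

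If $\Phi\in\mathfrak D_i$ and $\Phi'\in\mathfrak D_j$ have leading fields $V$ and $V'$, Taylor expansion gives, in every $C^k$ norm,

$$\Phi\circ\Phi'-\Phi'\circ\Phi=-\eta^{i+j}[V,V']+O(\eta^{i+j+1}).$$

Their group commutator thus belongs to $\mathfrak D_{i+j}$ and has leading field $-[V,V']$. In particular, $\mathfrak D_1/\mathfrak D_{q+1}$ is nilpotent.

Let $\mathcal N$ be the subgroup of $(\mathfrak D_1/\mathfrak D_{q+1})\times\mathbb Z$ generated by the pairs $(f_s,1)$, and let $\mathcal N^+$ be the monoid they generate. The second coordinate records word length. Since $q\ge2$, products of iterated commutators and their inverses give the elements

$$\Phi_{\mathbf n}=\Big(\mathrm{id}+\eta^q\sum_jn_jW_j,\ 0\Big)\in\mathcal N.$$

We remove the inverses by Ore's argument. Any $u,v\in\mathcal N^+$ satisfy $\mathcal N^+u\cap\mathcal N^+v\ne\varnothing$. Otherwise, cancellation on the right would show that the $2^n$ words of length $n$ in $u,v$ are distinct. This is impossible because finitely generated nilpotent groups have polynomial growth (Wolf, 1968).

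It follows that the elements $u^{-1}v$, with $u,v\in\mathcal N^+$, form a group, which must be $\mathcal N$. Write each $\Phi_{\mathbf n}$ in this form, and let $w\in\mathcal N^+$ be a common left multiple of the denominators.

Then $w\Phi_{\mathbf n}\in\mathcal N^+$ for every $\mathbf n$, and all these elements have the same second coordinate. Words representing them have a common length and the required expansion.

The maps $f_s^{-1}$ have leading fields $-V_s$, so the same argument applies to them. ∎
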